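# A dichotomy for finding all optimal solutions by Dynamic Programming over tame selective semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming on a join tree finds one optimal solution over any commutative selective semiring. The classical schemes find all of them only under further conditions, studied by Roca-Lacostena, Cerquides and Pouly. Those conditions concern particular algorithms and leave open when the problem itself is tractable.

We answer this question for tame semirings. They include every commutative selective semiring definable in the real field, in the real exponential field or in Presburger arithmetic. The dividing line is a single law: for some $k$, the equality $ca^{2k}=ca^kb^k$ implies $ca^{k-1}b^{k+1}\ge ca^{2k}$. If the law holds, one generic algorithm builds a circuit that represents and counts all optimal solutions, using a number of semiring operations polynomial in the size of the join tree tables. If it fails, some problems with $n$ Boolean variables and only unary factors need union-product circuits of size $2^{\Omega(n)}$. A counterexample shows that the law is not sufficient without tameness.

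## 1. Introduction

Dynamic programming solves an optimization problem by assembling solutions of its parts. Bellman [4] justified it by the principle that the parts of an optimal solution are optimal, and Bertelè and Brioschi [6] developed it for problems that are not sequential. Mitten [16] observed that a monotone combination of values is enough to compute the optimum. Monotonicity is weaker than Bellman's principle, however (see Morin [17]). A suboptimal part may belong to an optimal whole, and then dynamic programming loses solutions.

Shenoy [22] and Pouly and Kohlas [19] placed these algorithms in the framework of valuation algebras, where optimization problems are those induced by commutative selective semirings. Roca-Lacostena, Cerquides and Pouly [20] corrected that theory and studied when its algorithms return every solution. For Extend-To-Subtree the exact condition, on non-null valuations, is weak multiplicative cancellativity. For Extend-To-Global-Projection they gave a sufficient condition and a necessary one. The necessary one is that the semiring be *square ordered*:
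$$a\cdot a=b\cdot a\ \Longrightarrow\ b\cdot b\ge a\cdot a .$$

Later, Marinescu and Dechter [15] counted optimal solutions by propagating pairs formed by a best value and a count, and Baril, Couceiro and Lagerkvist [3] turned this idea into a general product of semirings. Such a pair records only the locally optimal tuples, so it does not account for solutions with a suboptimal part.

These results do not say what happens when the classical schemes fail. Solutions can always be listed one at a time by backtracking, but there may be exponentially many. What dynamic programming normally provides is a compact description of all of them, from which they can be counted or sampled. We ask for which semirings *any* algorithm can provide such a description.

We settle the question for *tame* semirings (Definition 2), which include all those given by a first-order formula over the reals with exponentiation, or over the integers with addition and order. The answer is a higher power of the square ordered property, which we call being *power ordered*.

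- If a tame semiring is power ordered, one generic algorithm builds a circuit for the whole solution set with polynomially many operations. The exponent depends only on the semiring.
- If it is not power ordered, it expresses every knapsack constraint. Circuits of exponential size are then needed even when no factor involves two variables.

For Presburger-definable semirings this also gives a dichotomy on Turing machines. Counting the optimal solutions is either in polynomial time or #P-hard under reductions with polynomial advice.

The main work is the polynomial bound. The law speaks only about repeated copies of two elements, whereas a problem may contain many unrelated weights and take exponentially many values. We bridge this gap with two arguments of a kind familiar in model theory. One follows Baldwin and Saxl [2], and the other is a dimension count for definable equivalence relations (see [12]). Our algorithm adapts the interval memoization of Abío et al. [1] to trees and to semirings without division. Our lower bound follows the method of de Colnet [10], who proved a bound $2^{\Omega(\sqrt n)}$ for knapsack constraints.

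Section 2 gives the background, and Section 3 defines the condition and states the dichotomy. Section 4 presents the algorithm. Sections 5 and 6 prove that the condition is sufficient and necessary. Section 7 gives consequences and a counterexample, and Section 8 concludes. The two lemmas that use tameness are proved in the appendix.

## 2. Background

In this section we review optimization problems on join trees, circuits for sets of tuples, and the notion of tameness.

### 2.1. Optimization problems on join trees

Throughout, $R$ is a commutative semiring that is *selective*, meaning that $a+b\in\{a,b\}$. The relation $a\le b\iff a+b=b$ is then a total order, addition is the maximum, and multiplication is monotone.

Variables have finite domains with at least two values, and $\Omega_X$ denotes the set of tuples on a set $X$ of variables. A *join tree* is a rooted tree with node set $V$, whose nodes are labeled by sets of variables $\lambda(i)$, such that the nodes containing any given variable are connected. The *separator* of an edge is the intersection of the labels of its ends. We write $s_i$ for the separator between $i$ and its parent, with $s_i=\emptyset$ at the root.

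An *instance* is a join tree with a table $\psi_i:\Omega_{\lambda(i)}\to R$ at each node. Its size, valuation, optimum and solution set are
$$N=\sum_{i\in V}|\Omega_{\lambda(i)}|,\qquad \phi=\prod_{i\in V}\psi_i,\qquad M=\max_{\mathbf x}\phi(\mathbf x),\qquad c_\phi=\{\mathbf x\mid\phi(\mathbf x)=M\}.$$
We assume that every node has zero or two children. This can be arranged by adding nodes with repeated or empty labels and constant table $1$, which raises the size to at most $O(N^2)$.

For $P\subseteq V$, let $\lambda(P)=\bigcup_{i\in P}\lambda(i)$ and $\phi_P=\prod_{i\in P}\psi_i$. We omit projections when evaluating $\phi_P$ at a larger tuple. A *piece* is a nonempty connected set of nodes. Its boundary $\partial P=\lambda(P)\cap\lambda(V\setminus P)$ is the union of the separators of the edges leaving it. For $\mathbf s\in\Omega_{\partial P}$, we write $D(P,\mathbf s)$ for the set of tuples on $\lambda(P)$ that extend $\mathbf s$.

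The subtree rooted at $i$ is a piece $X_i$ with boundary $s_i$. The Collect algorithm [19, 20] computes $M$ and all the messages
$$h_i(\mathbf s)=\max\{\phi_{X_i}(\mathbf x)\mid \mathbf x\in D(X_i,\mathbf s)\}$$
with $O(N)$ semiring operations.

### 2.2. Representing sets of solutions

**Definition 1.** A *circuit* is an acyclic network of gates, each computing a set of tuples on a set of variables called its scope. An input gate computes a single tuple on at most one variable. Any other gate computes either the union of two sets with the same scope, or the Cartesian product of two sets with disjoint scopes. The circuit is *deterministic* if all its unions are disjoint.

These are the $\{\cup,\times\}$-circuits, or smooth DNNF circuits, of knowledge compilation [5]. They need not follow any join tree. The tuples of a deterministic circuit can be counted in one pass, by adding at unions and multiplying at products. The counts then allow uniform sampling.

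We use the rectangle cover theorem ([8]; see also [5, Lemma 11]). It says that a set computed by a circuit with $g$ gates on $n\ge2$ variables is a union of at most $g$ products $S_1\times S_2$, where the scopes of $S_1$ and $S_2$ are complementary and each has at most $2n/3$ variables.

### 2.3. Tame semirings

**Definition 2.** The semiring $R$ is *tame* if its elements and operations are definable, with parameters, in a first-order structure whose theory has the following properties.

- **T1.** Every definable family of sets has finite VC dimension.
- **T2.** Algebraic closure has the exchange property.
- **T3.** Every definable equivalence relation has a definable choice of representatives, uniformly in its parameters.

The elements of $R$ may be tuples of any fixed length. Every o-minimal expansion of the real field has these three properties [11, 18]. This covers the real field itself and the real exponential field [23]. Presburger arithmetic $(\mathbb Z,+,<)$ also has them. For T1 see [14], for T2 see [9], and for T3 take least elements in a definable well-ordering of $\mathbb Z^n$.

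## 3. The complete solution finding problem: definitions and dichotomy

We study the complete solution finding problem of [20], with a compact output.

**Problem 1 (Complete SFP).** Given an instance over $R$, build a circuit that computes $c_\phi$.

Unless stated otherwise, a multiplication or a comparison in $R$ counts as one step.

**Definition 3.** Let $k\ge1$. The semiring $R$ is *$k$-power ordered* if for all $a,b,c\in R$,
$$c\,a^{2k}=c\,a^kb^k\ \Longrightarrow\ c\,a^{k-1}b^{k+1}\ge c\,a^{2k}.\tag{1}$$
It is *power ordered* if it is $k$-power ordered for some $k$.

The law has content only when $b<a$. It says that if $k$ out of $2k$ equal factors can be lowered without loss, then one more can be lowered. The case $k=1$, $c=1$ is the square ordered property.

**Theorem 1 (Dichotomy).** *Let $R$ be a tame commutative selective semiring.*

1. *If $R$ is power ordered, there is a constant $e$, depending only on $R$, such that a deterministic circuit for $c_\phi$ can be built in $O(N^e)$ steps on every instance.*
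2. *If $R$ is not power ordered, then for every positive multiple $n$ of $6$ there is an instance with $n$ Boolean variables, labels of size at most one and $N=3n-1$, such that every circuit for $c_\phi$ has at least $2^{n/6-21}/n$ gates.*

Statement 1 follows from Theorems 2 and 3. Statement 2 is Theorem 4.

## 4. A generic algorithm

This section holds for every commutative selective semiring. We describe what the rest of the tree can demand from a subtree, and give an algorithm whose cost is polynomial in the number of such demands.

**Definition 4.** Let $i\in V$ and $\mathbf s\in\Omega_{s_i}$. A *context* of $(i,\mathbf s)$ is an element $\gamma\in R$ with $\gamma\,h_i(\mathbf s)\le M$. Its *cut* is
$$F(\gamma)=\{\mathbf x\in D(X_i,\mathbf s)\mid \gamma\,\phi_{X_i}(\mathbf x)=M\}.$$
We write $\kappa$ for the largest number of distinct cuts of any pair $(i,\mathbf s)$.

A cut that contains a tuple also contains all tuples of equal or larger value. Hence the cuts of $(i,\mathbf s)$ form a chain.

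The *record* of a cut is the pair $(a,a')$, where $a$ is the least value inside the cut and $a'$ is the largest value outside it. Either entry may be undefined. By monotonicity, a context $\gamma$ has this cut if and only if
$$\gamma a=M\quad\text{and}\quad\gamma a'<M,\tag{2}$$
where a condition on an undefined entry counts as true.

**Algorithm 1.** Cut$(i,\mathbf s,\gamma)$

```
 1  if a record stored for (i,s) satisfies (2) with γ, return it
 2  In := ∅;  Out := ∅
 3  for each tuple t on λ(i) extending s, with w := ψ_i(t)
 4      if i is a leaf
 5          add w to In if γw = M, and to Out otherwise
 6      else, with j and l the children of i
 7          b := h_l(t↓s_l)
 8          while b is defined
 9              (a,a') := Cut(j, t↓s_j, γwb)
10              if a' is defined, add wa'b to Out
11              if a is undefined, leave the while loop
12              (b',b) := Cut(l, t↓s_l, γwa)
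13              add wab' to In
14  store the record (min In, max Out) together with γ, and return it
```

**Theorem 2.** *After running Collect, the call Cut$(\mathrm{root},\diamond,1)$, where $\diamond$ is the empty tuple, yields a deterministic circuit for $c_\phi$. The construction uses $O(\kappa^3N)$ semiring operations, and its total cost is polynomial in $\kappa$ and $N$.*

*Proof.* We show by induction from the leaves that each call returns the record of $F(\gamma)$. This is clear for line 1 and for leaves. At an inner node, fix $\mathbf t$. The tuples extending $\mathbf t$ correspond to pairs $(\mathbf x,\mathbf y)$ of tuples of the two child subtrees. The elements passed in lines 9 and 12 are contexts, since $w\,h_j(\mathbf t^{\downarrow s_j})\,h_l(\mathbf t^{\downarrow s_l})\le h_i(\mathbf s)$. Call $\mathbf x$ a *partner* of $\mathbf y$ if the pair lies in $F(\gamma)$.

At the start of a round of the while loop, $b$ is the largest value of a tuple $\mathbf y$ not yet treated. Let $F_j$ be the cut of line 9. If $F_j$ is empty, no remaining $\mathbf y$ has a partner, and the largest value of a remaining pair is $wa'b$.

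Otherwise, let $F_l$ be the cut of line 12. It contains the tuples of value $b$, because $\gamma wab=M$. The round treats all remaining $\mathbf y\in F_l$. The partners of each are exactly the tuples in $F_j$: there are no others because its value is at most $b$, and none is missing because $\mathbf y\in F_l$. For these $\mathbf y$, the least value of a pair inside $F(\gamma)$ is the one added in line 13, and the largest value outside is the one added in line 10. This proves correctness.

The cuts $F_l$ grow strictly, so there are at most $\kappa+1$ rounds. Each pair $(i,\mathbf s)$ gets past line 1 at most $\kappa$ times, and line 1 costs $O(\kappa)$. The total is $O(\kappa^3N)$.

To build the circuit, define the *layers* of $(i,\mathbf s)$ as the nonempty differences between consecutive stored cuts, starting from the empty set. For each $\mathbf t$, a stored cut is the union of the products $F_j\times F_l$ found above, and these factors are stored cuts too. Hence each layer at an inner node is a disjoint union of products of a tuple $\mathbf t^{\downarrow\lambda(i)\setminus s_i}$, a layer of $j$ and a layer of $l$. Here we regard a layer of node $i$ as having scope $\lambda(X_i)\setminus s_i$. Layers at leaves are listed directly.

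To find the layer containing such a product, if there is one, we test one of its values against the stored contexts. A value is available because the least value of each layer appears in a record. There are $O(\kappa^2N)$ products, and each takes $O(\kappa)$ operations. The only layer at the root is $F(1)=c_\phi$. ∎

## 5. The condition is sufficient

In this section $R$ is tame and $k$-power ordered, and $K=4k$. We prove that $\kappa$ is polynomial in $N$.

The idea is that when a value occurs $K$ times in a product, only a coarse invariant of it matters, which we call its level. We first show that the values of a piece have few levels. We then split any subtree into boundedly many pieces, each of which behaves as if its value occurred $K$ times.

### 5.1. Two consequences of tameness

Tameness is used only through the next two lemmas, which are proved in the appendix.

**Lemma 1.** *For every $q\ge1$ there is an $m$ with the following property. For any elements $u_j\le v_j$ of $R$, $1\le j\le m$, there are an index $i$ and an element $z\in R$ such that*
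$$\prod_{j\ne i}u_j=z\,u_i^{\,q}\qquad\text{and}\qquad z\,v_i^{\,q}\le\prod_{j\ne i}v_j .$$

A family of sets is *laminar* if any two members are nested or disjoint. A *binary tree of depth $r$* in it is a system of nonempty members $B_\eta$, indexed by the binary words of length at most $r$, in which $B_{\eta0}$ and $B_{\eta1}$ are disjoint subsets of $B_\eta$.

**Lemma 2.** *Let $B(p,q)\subseteq R$ be a definable family such that, for each fixed $p$, the sets $B(p,q)$ form a laminar family. Then the depths of the binary trees in these laminar families have a bound independent of $p$.*

### 5.2. Levels and basins

Fix $M,v\in R$. For $p\le v^K$ define
$$\operatorname{lev}(p)=\{c\in R\mid cp=cv^K=M\}.$$
If $p\le p'\le v^K$, then $\operatorname{lev}(p)\subseteq\operatorname{lev}(p')$. Thus these sets form a chain, whose order we also write as $\le$. For $a\le b\le v$, the *level* of the interval $[a,b]$ and the level of the element $a$ are
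$$\langle a,b\rangle=\operatorname{lev}\big((ab)^{2k}\big),\qquad \langle a\rangle=\operatorname{lev}(a^K).$$
Note that $\langle a\rangle\le\langle a,b\rangle\le\langle b\rangle$.

**Lemma 3.** *If $a\le b\le v$ and $a^2\le p\le b^2$, then*
$$\operatorname{lev}\big((abp)^k\big)=\langle a,b\rangle.\tag{3}$$
*In particular, for any $a_1,a_2,a_3,a_4\le v$,*
$$\operatorname{lev}\big((a_1a_2a_3a_4)^k\big)=\langle\min_i a_i,\ \max_i a_i\rangle.\tag{4}$$

*Proof.* Let $k\le j<3k$ and $c\in\operatorname{lev}(a^jb^{4k-j})$. Put $c'=c\,a^{j-k}b^{3k-j}$. Then
$$M=c'a^kb^k\le c'b^{2k}\le cv^K=M.$$
Law (1), with the roles of $a$ and $b$ exchanged, gives $c'a^{k+1}b^{k-1}\ge M$, and equality follows. So $c\in\operatorname{lev}(a^{j+1}b^{4k-j-1})$.

It follows that $\operatorname{lev}(a^kb^{3k})=\operatorname{lev}(a^{3k}b^k)$. Both $(abp)^k$ and $(ab)^{2k}$ lie between these two arguments, which proves (3). For (4), take as $p$ the product of the two middle elements. ∎

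**Definition 5.** The *basin* $B_\mu$ is the union of all intervals $[a,b]$, with $a\le b\le v$, whose level is $\mu$.

The basins form a tree. This resembles the tree structure of totally ordered semilattices [21], although no idempotency is assumed here.

**Lemma 4.** *The following statements hold.*

1. *Every nonempty finite subset of $B_\mu$ lies in an interval of level $\mu$.*
2. *If $e,f\in B_\mu$, $e',f'\le v$ and $ef=e'f'$, then $e',f'\in B_\mu$.*
3. *The basins form a laminar family.*
4. *If $a,b\in B_\mu$ and $\langle a\rangle<\mu<\langle b\rangle$, then $\langle a,b\rangle=\mu$.*

*Proof.* By the hull of some elements or intervals we mean the least interval containing them.

(1) Let $[a,b]$ and $[a',b']$ have level $\mu$. The element $(aba'b')^k$ lies between $(ab)^{2k}$ and $(a'b')^{2k}$. By (4), their hull has level $\mu$. The statement follows by induction.

(2) Take an interval $[a,b]$ of level $\mu$ containing $e$ and $f$. By (4),
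$$\mu=\operatorname{lev}\big((abef)^k\big)=\operatorname{lev}\big((abe'f')^k\big).$$
The last term is the level of the hull of $a,b,e',f'$.

(3) We first show that the hull of two intersecting intervals has the level of one of them. This is clear if they are nested. So let them be $[a,b]$ and $[a',b']$ with $a\le a'\le b\le b'$. If $ab'\le b^2$, then (4) and (3) give
$$\langle a,b'\rangle=\operatorname{lev}\big((ab\cdot ab')^k\big)=\langle a,b\rangle .$$
Otherwise $a'^2\le b^2<ab'\le b'^2$, and in the same way
$$\langle a,b'\rangle=\operatorname{lev}\big((a'b'\cdot ab')^k\big)=\langle a',b'\rangle .$$

Now suppose that $x\in B_\mu\cap B_\nu$, $y\in B_\mu\setminus B_\nu$ and $z\in B_\nu\setminus B_\mu$. Take an interval of level $\mu$ containing $x,y$ and one of level $\nu$ containing $x,z$. Their hull has level $\mu$ or $\nu$ and contains both $y$ and $z$, a contradiction.

(4) Take an interval $[e,f]$ of level $\mu$ containing $a$ and $b$. The strict inequalities between the levels force $a^2<ef<b^2$. So $\operatorname{lev}((abef)^k)$ equals $\langle a,b\rangle$ by (3), and it equals $\mu$ by (4). ∎

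Since $k$ is fixed, the basin $B_{\langle a,b\rangle}$ is defined by a single formula with parameters $M,v,a,b$. By Lemmas 2 and 4(3), there is a constant $r$, independent of $M$ and $v$, such that every binary tree of basins has depth at most $r$.

### 5.3. The number of levels of a piece

**Lemma 5.** *Let $P$ be a piece and $\mathbf s\in\Omega_{\partial P}$, and let $v$ be the maximum of $\phi_P$ on $D(P,\mathbf s)$. With respect to $M$ and $v$, the values of $\phi_P$ on $D(P,\mathbf s)$ have at most*
$$L=3(N+1)^{r+1}$$
*distinct levels.*

*Proof.* For a basin $B$, let $S(B)=\{\mathbf y\in D(P,\mathbf s)\mid\phi_P(\mathbf y)\in B\}$.

*Step 1: a strict chain of nonempty sets $S(B)$ has at most $N$ members.* Suppose that $\mathbf y,\mathbf y'\in S(B)$ agree on the separator of an edge inside $P$. Exchanging their parts on one side of that edge gives two tuples of $D(P,\mathbf s)$, and the product of the two values does not change. By Lemma 4(2), both new tuples lie in $S(B)$.

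Define the *support* of $S(B)$ as the set of pairs $(i,\mathbf y^{\downarrow\lambda(i)})$ with $i\in P$ and $\mathbf y\in S(B)$. It has at most $N$ elements. It suffices to show that the support determines $S(B)$.

Let $\mathbf x\in D(P,\mathbf s)$ have all its restrictions to nodes in the support. Suppose that $\mathbf y\in S(B)$ agrees with $\mathbf x$ on $\lambda(Q)$ for a piece $Q\subsetneq P$. Take a node $j\in P\setminus Q$ adjacent to $Q$, and $\mathbf y'\in S(B)$ agreeing with $\mathbf x$ on $\lambda(j)$. An exchange at the edge between $Q$ and $j$ gives a tuple of $S(B)$ that agrees with $\mathbf x$ on $\lambda(Q\cup\{j\})$. Starting from a single node, we conclude that $\mathbf x\in S(B)$.

*Step 2: splitting a basin.* Let $A$ contain exactly one value of $\phi_P$ on $D(P,\mathbf s)$ from each level that occurs. Let $B$ be a basin meeting $A$. Let $a$ and $b$ be the least and largest elements of $A\cap B$, and put $\mu=\langle a,b\rangle$. The sets
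$$A^-=\{e\in A\cap B\mid\langle a\rangle<\langle e\rangle<\mu\},\qquad A^+=\{e\in A\cap B\mid\mu<\langle e\rangle<\langle b\rangle\}$$
together miss at most three elements of $A\cap B$.

If $A^\pm$ is nonempty, let $B^\pm\supseteq A^\pm$ be the basin of level $\langle\min A^\pm,\max A^\pm\rangle$. This level lies strictly between $\langle a\rangle$ and $\langle b\rangle$ and differs from $\mu$. By Lemma 4(4), $B^\pm$ misses $a$ or $b$. Since it meets $B$, laminarity gives $B^\pm\subseteq B$, and so
$$\emptyset\ne S(B^\pm)\subsetneq S(B).$$
We take these basins as the children of $B$, keeping only the larger one if they are nested. Thus $B$ has at most two children, and they are disjoint if there are two.

*Step 3: counting.* Start from the basin of level $\langle\min A,\max A\rangle$, which contains $A$, and split repeatedly. By Step 1, every downward path in the resulting tree has at most $N$ nodes. Each node has at most three elements of $A$ that lie in none of its children. So $|A|$ is at most three times the number of nodes.

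Define the rank of a node as the largest depth of a binary tree of basins formed from the node and its descendants. It is at most $r$. Two children of rank at least $\sigma$ give their parent rank at least $\sigma+1$. Hence, below a node of rank $\sigma$, the nodes of rank $\sigma$ form a path. This path has at most $N$ nodes, and at most $N+1$ subtrees of smaller rank hang from it. By induction, a subtree of rank $\sigma$ has at most $(N+1)^{\sigma+1}-1$ nodes. This gives $|A|\le L$. ∎

### 5.4. The decomposition lemma

Fix $(i,\mathbf s)$, and write $X=X_i$ and $h=h_i(\mathbf s)$. Two tuples of $D(X,\mathbf s)$ are *equivalent* if they belong to the same cuts.

Given $\mathbf x\in D(X,\mathbf s)$ and a piece $P\subseteq X$, put
$$u_P=\phi_P(\mathbf x),\qquad v_P=\max\{\phi_P(\mathbf y)\mid\mathbf y\in D(P,\mathbf x^{\downarrow\partial P})\}.$$
We may replace the part of $\mathbf x$ on $\lambda(P)$ by any $\mathbf y\in D(P,\mathbf x^{\downarrow\partial P})$. The result is still in $D(X,\mathbf s)$, and its restrictions to nodes outside $P$ are unchanged. Levels on $P$ are taken with respect to $M$ and $v_P$.

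**Definition 6.** The piece $P$ is *repeatable* for $\mathbf x$ if there is $c\in R$ such that
$$\phi_{X\setminus P}(\mathbf x)=c\,u_P^{K-1}\qquad\text{and}\qquad c\,v_P^K\le h .$$

The element $c$ need not be a product of entries of the instance.

**Lemma 6.** *Let $P$ be repeatable for $\mathbf x$. Replacing the part of $\mathbf x$ on $\lambda(P)$ by a tuple of $D(P,\mathbf x^{\downarrow\partial P})$ whose value has level $\langle u_P\rangle$ gives a tuple equivalent to $\mathbf x$.*

*Proof.* Let $u=u_P$, and let $u'$ be the new value on $P$. The value on $X$ changes from $cu^K$ to $cu^{K-1}u'$. For any context $\gamma$ we have $\gamma cv_P^K\le M$, and therefore
$$\gamma cu^K=M\iff\gamma c\in\langle u\rangle=\langle u'\rangle\iff\gamma cu'^K=M .$$
So $\gamma cu^K$ and $\gamma cu'^K$ are either both equal to $M$ or both smaller. The element $\gamma cu^{K-1}u'$ lies between them and behaves in the same way. ∎

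Let $m$ be the constant given by Lemma 1 for $q=K-1$.

**Lemma 7.** *For every $\mathbf x\in D(X,\mathbf s)$ there is a set $H\subseteq X$ of fewer than $m$ nodes such that every component of $X\setminus H$ is repeatable for $\mathbf x$.*

*Proof.* We first show that among any $m$ disjoint pieces $P_1,\dots,P_m\subseteq X$, one is repeatable. Apply Lemma 1 to the pairs $u_{P_j}\le v_{P_j}$, obtaining an index $t$ and an element $z$. Let $w$ be the product of the entries selected by $\mathbf x$ at the nodes of $X$ outside all these pieces, and put $c=wz$. Then
$$\phi_{X\setminus P_t}(\mathbf x)=c\,u_{P_t}^{K-1}\qquad\text{and}\qquad c\,v_{P_t}^K\le w\prod_{j=1}^m v_{P_j}\le h .$$
The last inequality holds because disjoint pieces can be replaced independently by their best tuples.

Now choose a non-repeatable piece whose top node is as deep as possible. Put that node in $H$, discard all pieces containing it, and repeat while a non-repeatable piece remains. Any remaining non-repeatable piece that meets the chosen one contains its top node. So the chosen pieces are disjoint, and $|H|<m$. Every non-repeatable piece meets $H$, which proves the lemma. ∎

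### 5.5. The polynomial bound

**Theorem 3.** *If $R$ is tame and power ordered, then every instance satisfies*
$$\kappa\le 1+(N+1)^m\big(3(N+1)^{r+1}\big)^{2m},$$
*where $m$ and $r$ depend only on $R$.*

*Proof.* Fix an order on the variables and on each domain, and compare tuples lexicographically. The cuts of $(i,\mathbf s)$ are nested unions of equivalence classes. Their number thus exceeds the number of classes by at most one.

Let $\mathbf x$ be the lexicographically least tuple of its class, and take $H$ from Lemma 7. Nodes have degree at most three, so $X\setminus H$ has at most $2|H|+1\le2m$ components. We describe $\mathbf x$ by

1. the pairs $(j,\mathbf x^{\downarrow\lambda(j)})$ for $j\in H$, and
2. the level $\langle u_P\rangle$ for each component $P$ of $X\setminus H$.

There are at most $(N+1)^m$ choices for the first item. Together with $\mathbf s$, it determines every component $P$, the tuple $\mathbf x^{\downarrow\partial P}$ and the element $v_P$. By Lemma 5, there are then at most $L^{2m}$ choices for the second item.

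The description determines $\mathbf x$. Indeed, $\mathbf x^{\downarrow\lambda(P)}$ is the lexicographically least tuple of $D(P,\mathbf x^{\downarrow\partial P})$ whose value has the given level. Otherwise Lemma 6 would produce a smaller tuple equivalent to $\mathbf x$. Hence there are at most $(N+1)^mL^{2m}$ classes. ∎

Theorems 2 and 3 prove statement 1 of Theorem 1. Levels, basins and repeatable pieces occur only in the analysis. The algorithm needs neither $k$ nor a formula defining $R$.

## 6. The condition is necessary

This section does not use tameness. For positive integers $w_1,\dots,w_n$ with sum $W$ and an integer $0\le\theta\le W$, let
$$\mathrm{KS}(w,\theta)=\Big\{\mathbf x\in\{0,1\}^n\ \Big|\ \sum_i w_ix_i\ge\theta\Big\}.$$
We show that a failure of (1) expresses these sets, and that some of them have no small circuit.

**Lemma 8.** *Suppose that $a,b,c$ violate (1) for some $k\ge W$. Then $\mathrm{KS}(w,\theta)$ is the solution set of an instance with labels of size at most one and $N=3n-1$.*

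*Proof.* We have $ca^{2k}=ca^kb^k>ca^{k-1}b^{k+1}$, which forces $b<a$. For $0\le j\le2k$, the element $ca^jb^{2k-j}$ therefore equals $ca^{2k}$ if $j\ge k$, and is smaller otherwise.

Take a binary tree with $n$ leaves and empty inner labels. Give leaf $i$ the variable $x_i$ and the table $\psi_i(0)=b^{w_i}$, $\psi_i(1)=a^{w_i}$. Give the inner nodes the table $1$, and multiply the table of the root by $c\,a^{k-\theta}b^{k+\theta-W}$. Then
$$\phi(\mathbf x)=c\,a^jb^{2k-j}\qquad\text{with}\qquad j=k-\theta+\sum_iw_ix_i .$$
The optimum is $ca^{2k}$, and it is attained exactly on $\mathrm{KS}(w,\theta)$. ∎

As in [10], the next proof considers only the tuples that meet the threshold exactly. We apply this idea to random weights.

**Lemma 9.** *For every positive multiple $n$ of $6$, there are $w$ and $\theta$ such that every circuit for $\mathrm{KS}(w,\theta)$ has at least $2^{n/6-21}/n$ gates.*

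*Proof.* Choose the weights independently and uniformly in $\{1,\dots,2^{5n/6}\}$. Consider a set $Z$ of at most $2n/3$ variables and twelve affinely independent points of $\{0,1\}^Z$. They have equal weight with probability at most $2^{-55n/6}$, since this imposes eleven independent linear equations. There are at most $2^n2^{8n}=2^{54n/6}$ such choices.

So we can fix weights for which this never happens. For each such $Z$, the tuples on $Z$ of any one weight then lie in an affine space of dimension at most ten. There are at most $2^{10}$ of them.

Some total weight $\theta$ is attained by at least $2^{n/6}/(2n)$ tuples. Let $S_1\times S_2\subseteq\mathrm{KS}(w,\theta)$ be a product from the rectangle cover theorem. A tuple of weight exactly $\theta$ in it has least weight in both $S_1$ and $S_2$. So the product contains at most $2^{20}$ such tuples, and the bound follows. ∎

**Theorem 4.** *Statement 2 of Theorem 1 holds for every commutative selective semiring that is not power ordered.*

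*Proof.* Take $w$ and $\theta$ from Lemma 9. Law (1) fails for every $k$, so Lemma 8 applies. ∎

## 7. Consequences and a counterexample

We first compare the condition with those of [20]. Then we turn to counting on Turing machines, and finally we show that tameness cannot be omitted.

### 7.1. Classifying semirings

Recall that $R$ is *weakly multiplicatively cancellative* if $ac=bc\ne0$ implies $a=b$.

**Proposition 1.** *Let $R$ be a commutative selective semiring.*

1. *If $R$ is weakly multiplicatively cancellative, it is $1$-power ordered.*
2. *If projective completability in the sense of [20] holds for valuations on two Boolean variables, then $R$ is $1$-power ordered.*
3. *If $a^j=a^{j+1}$ for all $a\in R$, then $R$ is $(j+1)$-power ordered.*
4. *Let $G$ be a totally ordered abelian group. If $R$ is $k$-power ordered, so is $G\times R$, with the componentwise product, the lexicographic order and a new zero.*

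*Proof.* (1) Let $ca^2=cab$. If this element is zero there is nothing to prove. Otherwise we cancel $ca$ and get $a=b$.

(2) Let $b<a$ and $ca^2=cab$. Consider the product of the unary valuations with values $(cb,ca)$ and $(b,a)$. Both of its projections to one variable are constant, so projective completion produces all four tuples. Hence $cb^2=ca^2$.

(3) For $k=j+1$ we have $a^{k-1}b^{k+1}=a^kb^k$.

(4) If $ca^{2k}=ca^kb^k$ is not the new zero, then $a$ and $b$ have the same component in $G$. Law (1) then reduces to the law in $R$. ∎

Thus the semirings on which [20] obtains all solutions are already $1$-power ordered. Table 1 lists some tame semirings. In it, $+$ is ordinary addition, the order is the usual or the lexicographic one, and a least element is adjoined as zero where needed.

| Values | Multiplication | Power ordered | Complete SFP |
|---|---|---|---|
| $\mathbb R$ | $a+b$ | $k=1$ | polynomial |
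| $[0,1]$ | $\max(0,a+b-1)$ | $k=1$ | polynomial |
| $\{0,1,2,3\}$ | Counterexample 3 of [20] | $k=2$ | polynomial |
| $[0,1]$ | $\max(a,b)$ if $a+b<1$, else $1$ | $k=3$ | polynomial |
| $\mathbb R^n\times[0,1]$ | vector sum, paired with the previous row | $k=3$ | polynomial |
| $[0,1]$ | $\min(1,a+b)$ | no | exponential |

*Table 1. The dichotomy on some tame semirings. In the last row, the real numbers $a=1/k$ and $b=c=0$ violate (1).*

In the fourth row the number of cuts is unbounded. Two unary factors with values $1/n,\dots,(n-1)/n$ already give $n-1$ nonempty cuts. So the polynomial in Theorem 3 cannot be replaced by a constant.

### 7.2. Counting solutions

**Corollary 1.** *Let $R$ be a commutative selective semiring definable in Presburger arithmetic, with its elements written in binary. If $R$ is power ordered, then $|c_\phi|$ is computable in polynomial time. Otherwise, computing $|c_\phi|$ is #P-hard under polynomial-time Turing reductions with polynomial advice, even for labels of size at most one.*

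*Proof.* The multiplication of $R$ is piecewise affine [9], and its pieces and the order are given by fixed linear inequalities and congruences. So each semiring operation takes polynomial time, and a product of $n$ elements of bit length at most $\beta$ has bit length $O(\beta+n)$. Every element handled in Theorem 2 is a product of at most $|V|$ table entries. The first statement now follows from Theorem 1.

For the second, computing $|\mathrm{KS}(w,\theta)|$ is #P-hard (see [13]). For inputs of length $\ell$, take $k=2^\ell\ge W$. By repeated squaring, the failure of (1) for this $k$ is expressed by an existential Presburger formula of size polynomial in $\ell$. It is satisfiable, so it has a solution $a,b,c$ of polynomial bit length [7]. With this triple as advice, the instance of Lemma 8 can be built in polynomial time. ∎

### 7.3. A counterexample without tameness

**Counterexample 1.** *There is a $1$-power ordered commutative selective semiring for which the exponential lower bound of Theorem 1 holds.*

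*Proof.* For each positive multiple $n$ of $6$, take weights $w^{(n)}$ and a threshold $\theta_n$ from Lemma 9. Choose pairwise coprime squarefree integers $q_n$, where $q_n$ has $n$ prime factors. For an integer $g\ge1$ put
$$\tau(g)=\begin{cases}\theta_n&\text{if }g=q_n,\\ 0&\text{if }g\text{ is a proper multiple of some }q_n,\\ \infty&\text{otherwise.}\end{cases}$$
Let $R$ consist of a zero and the pairs of integers $(g,t)$ with $g\ge1$ and $0\le t\le\tau(g)$, where $t=0$ if $g=1$. Order the pairs lexicographically, and set
$$(g,t)\cdot(g',t')=\big(gg',\ \min(t+t',\tau(gg'))\big).$$
This operation is monotone and has identity $(1,0)$. It is associative because $\tau(gg')\le\tau(g)$.

Suppose that $b<a$ and $ca^2=cab\ne0$. Then $a$ and $b$ have the same first component, which exceeds $1$. So the first component $g$ of $ca^2$ is not squarefree, and $\tau(g)$ is $0$ or $\infty$. The case $\tau(g)=\infty$ would give $a=b$. Hence $\tau(g)=0$ and $cb^2=ca^2$. Thus $R$ is $1$-power ordered.

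Let $p_1,\dots,p_n$ be the prime factors of $q_n$, and put $\psi_i(x_i)=(p_i,\,w_i^{(n)}x_i)$. Then
$$\phi(\mathbf x)=\Big(q_n,\ \min\Big(\theta_n,\sum_iw_i^{(n)}x_i\Big)\Big),$$
whose solution set is $\mathrm{KS}(w^{(n)},\theta_n)$. ∎

## 8. Conclusions

For tame commutative selective semirings, being power ordered is necessary and sufficient for the solution sets of all instances to have circuits of polynomial size. When it holds, one generic algorithm finds such circuits. When it fails, the semiring expresses every knapsack constraint and the worst case is exponential. No intermediate behaviour occurs in this class.

Three questions remain open. Our exponent is large and rests on a compactness argument, so its true value for a given semiring is unknown. We do not know whether being power ordered can be decided from a defining formula. Finally, Counterexample 1 shows that a classification of arbitrary selective semirings needs a different criterion.

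## Appendix A. Properties of tame semirings

### A.1. Proof of Lemma 1

Consider pairs $g=(u,v)$ with $u\le v$, multiplied componentwise. Write $(u,v)\mid(u',v')$ if there is $z\in R$ with $u'=zu$ and $zv\le v'$. This relation is definable and reflexive. Moreover, $g\mid g'$ implies $g\mid g'g''$, and two relations $g_1\mid g_1'$ and $g_2\mid g_2'$ imply $g_1g_2\mid g_1'g_2'$. We write $g_S=\prod_{j\in S}g_j$.

By T1, the family of sets $\{g:g\mid g'\}$ has VC dimension at most $d$ for some $d\ge1$. It follows that among any $d+1$ pairs, one divides the product of the others. Otherwise we would have $g_i\mid g_S$ exactly when $i\in S$, and the pairs would be shattered.

Let $m=1+qd(d+1)$ and $g_j=(u_j,v_j)$. Consider all choices of an index $i$ and a $d$-element set $S$ of other indices. Grouping them by $S\cup\{i\}$ shows that $g_i\mid g_S$ for at least a fraction $1/(d+1)$ of the choices. Fix an $i$ for which this holds for at least that fraction of the sets $S$.

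Partition the other indices at random into $q(d+1)$ blocks of size $d$. The expected number of blocks $S$ with $g_i\mid g_S$ is at least $q$, so some partition has $q$ such blocks. Multiplying gives $g_i^{\,q}\mid\prod_{j\ne i}g_j$, which is the claim. ∎

### A.2. Proof of Lemma 2

Add the fixed parameters of the definition to the language, and let $\tau$ be an infinite cardinal bounding its size. We work in a sufficiently saturated elementary extension.

By T2, algebraic closure defines a rank on tuples that satisfies
$$\operatorname{rk}(ye/A)=\operatorname{rk}(y/Ae)+\operatorname{rk}(e/A).$$
The dimension of a nonempty definable set is the largest rank of one of its points over a small set of parameters that defines it. This does not depend on the parameters chosen (see [12]).

Suppose that the depths are unbounded. By compactness, there is one $p$ whose laminar family contains nonempty sets $B_\eta$, indexed by all binary sequences of length less than $\tau^+$, with two properties. Extending $\eta$ gives a subset, and incomparable sequences give disjoint sets. Choose $\eta$ so that $B_\eta$ has least dimension, and keep only the extensions of $\eta$. After reindexing, all the sets have the same dimension $\delta$.

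By saturation, the nested sets $B_{0^\alpha}$, for $\alpha<\tau^+$, have a common point $z$. Write $y\sim y'$ if some member of the laminar family contains $y$ and $y'$ but not $z$. By laminarity, this is an equivalence relation on its domain. It is definable over a finite set $A$ that also defines the root set $B_\emptyset$.

Each set $Y_\alpha=B_{0^\alpha1}$ lies in a single class, and these classes are distinct. Indeed, let $\alpha<\beta$, and let a member $B$ of the family meet both $Y_\alpha$ and $Y_\beta$. Then $B$ meets $B_{0^{\alpha+1}}$ without being contained in it. So $B$ contains that set, and hence contains $z$.

Let $e_\alpha$ be the representative of the class of $Y_\alpha$ given by T3. There are $\tau^+$ of them, and the algebraic closure of $A$ has at most $\tau$ elements. So some $e=e_\alpha$ has $\operatorname{rk}(e/A)\ge1$. Choose $y\in Y_\alpha$ with $\operatorname{rk}(y/Ae)\ge\delta$. Since $e$ is definable from $A$ and $y$,
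$$\operatorname{rk}(y/A)=\operatorname{rk}(y/Ae)+\operatorname{rk}(e/A)>\delta .$$
This contradicts $y\in B_\emptyset$. ∎
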